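# Doubly Exponential Message Length in Cutting Plane Algorithms for Distributed Mixed Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed cutting plane algorithms for Mixed Integer Linear Programs, every message consists of $d$ constraints, where $d$ is the number of variables. We ask how many bits these constraints contain. We construct integer programs with five variables, five constraints besides the variable bounds, and $O(\log n)$ bits of data, on which only $O(n)$ distinct cuts are generated but every agent ends up sending a coefficient with more than $9\cdot 2^n$ bits. This holds for every jointly strongly connected network, and also for Gomory's centralized algorithm of 1960, with or without integer strengthening of the cuts. We prove that doubly exponential length is the worst possible. Finally, we give a variant that converges in finite time with messages of polynomial length.

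## I. Introduction

Mixed Integer Linear Programming (MILP) is a standard model for assignment and planning problems in networks of agents. When the constraints are spread over the network, the algorithm DiMILP of Testa, Rucco and Notarstefano [1] and its successor INT-DiCUT-MILP [2] solve the problem in finitely many rounds, provided the optimal cost is integer. An agent stores and sends only a basis of $d$ constraints, and this is why the algorithms are regarded as scalable. However, these constraints are Mixed-Integer Gomory (MIG) cuts [3] computed from earlier cuts, and the convergence proof assumes exact arithmetic. In this paper we determine how long they can become.

The relevant literature falls into two groups. The first counts cuts. Dash [4] proved exponential lower bounds for proofs by split cuts, and [5] gives a family on which MIG cuts with a fixed lexicographic order need exponentially many steps.

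The second group concerns coefficients. Their growth in pure cutting plane methods is documented experimentally in [6]. Cook, Dash, Fukasawa and Goycoolea [7] round MIG cuts while keeping them valid. Eifler and Gleixner [8] limit denominators to speed up exact solvers. Bhardwaj and Narayanan [9] show that suitably chosen split cuts of polynomial length suffice for their bound on the split rank. To our knowledge, no superpolynomial lower bound has been published on the length of the cuts that Gomory's algorithm actually generates.

Our main contribution is such a bound. In dimension five, the length of a single cut can be exponential in the number of rounds and doubly exponential in the length of the input. Both orders are tight. Consequently, in exact rational arithmetic, Gomory's mixed-integer algorithm does not run in pseudo-polynomial time, or even in exponential space, in fixed dimension. By contrast, a fractional Gomory cut combines $d$ constraints with multipliers in $[0,1)$, so it adds only $O(\log d)$ bits.

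We stress that the cuts are not chosen by an adversary. The instance forces the same final basis for every assignment of constraints, every communication schedule and every choice among degenerate bases. It does so by making the algorithm iterate a rational map of degree two. That such maps roughly square the height of a rational number is classical [10], and the work lies in making the algorithm compute one.

Section II describes the set-up, and Section III recalls the cuts and the algorithms. Section IV proves the bounds on message length. Section V gives the variant with short messages, and Section VI concludes.

## II. Problem Set-up

We consider the problem

$$\min\ c^\top z\quad\text{subj. to}\quad a_i^\top z\ge b_i\ \ (i\in I),\quad z\in H_M,\quad z\in\mathbb Z^{d_Z}\times\mathbb R^{d_R}, \tag{1}$$

with integer data, where $d=d_Z+d_R$ and $H_M=[-M,M]^d$.

*Notation.* Points are ordered by comparing $(c^\top z,z_1,\dots,z_d)$ lexicographically. The *solution* of a finite set $S$ of constraints is the least real point satisfying them. A *basis* of $S$ is a minimal subset with the same solution. It consists of $d$ active constraints. Every constraint is scaled so that its coefficients, including the right-hand side, are coprime integers. Its *length* is the number of bits of the largest of them. We write $\{t\}=t-\lfloor t\rfloor$.

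**Assumption II.1.** Problem (1) is feasible and its optimal cost is integer. Its least feasible point is denoted by $z^\star$.

There are $N$ agents. Agent $i$ knows a set $P^{[i]}$ made of the box $H_M$ and some of the other constraints, and every constraint is known to some agent. The communication digraph may vary in time. It is *jointly strongly connected*: for every $t$, the edges used after round $t$ form a strongly connected digraph. The diameter of a static digraph is denoted by $d_{\mathcal G}$.

## III. Cutting Planes and Algorithms

### A. The cuts

Let $B$ be a basis with solution $z^{LP}$ and slacks $s_1,\dots,s_d$. Let $z_k$ be the first integer variable that is fractional at $z^{LP}$, and write

$$z_k=z_k^{LP}-\sum_j\bar a_js_j,\qquad f=\{z_k^{LP}\}.$$

The MIG cut of [1] can be written as follows (see the Appendix):

$$h_{\rm MIG}:\quad z_k+\sum_j g_js_j\ge\lceil z_k^{LP}\rceil,\qquad g_j=\max\{\bar a_j,0\}/f. \tag{2}$$

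If there is no such $k$, no MIG cut is generated. When constraint $j$ involves only integer variables, its slack may be *treated as integer*. This gives Gomory's strengthened coefficient

$$g_j=\lfloor\bar a_j\rfloor+\min\{1,\{\bar a_j\}/f\}. \tag{3}$$

We allow any fixed rule that decides, from the constraint alone, whether to use (3). The two formulas agree for $f-1\le\bar a_j\le f$, and (3) equals $1$ for $f<\bar a_j<1$.

The *cost-based cut* at a point $\bar z$ is $h_c:\ c^\top z\ge\lceil c^\top\bar z\rceil$.

### B. The algorithms

In DiMILP [1], the state $(z^{[i]},B^{[i]})$ of agent $i$ is initially the solution and a basis of $P^{[i]}$. In each round the agent does the following.

1. It forms the union $S$ of $B^{[i]}$, the bases of its in-neighbors, $P^{[i]}$ and the cost-based cut at $z^{[i]}$.
2. It computes the solution $z^{LP}$ and a basis $B_{LP}$ of $S$, and generates $h_{\rm MIG}$ from $B_{LP}$.
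3. It takes the solution and a basis of $B_{LP}\cup\{h_{\rm MIG}\}$ as its new state.

In INT-DiCUT-MILP [2], the MIG cut is generated from $B^{[i]}$ and included in $S$, and the new state is the solution and a basis of $S$. Gomory's centralized algorithm ([3], in the form of [1, Algorithm 1]) keeps all constraints and adds both cuts at each iteration.

The next lemma is the usual argument for constraint exchange [11]. It applies to all three algorithms and to the variant of Section V.

**Lemma III.1 (Finite convergence).** *Suppose that all constraints occurring in an execution belong to a finite set and are satisfied by $z^\star$. Then, from some round on, $z^{[i]}=z^\star$ for all $i$.*

*Proof.* Each local LP contains the previous basis, so $z^{[i]}$ is nondecreasing. It takes finitely many values, so it is eventually constant. From then on no violated cut is generated. Hence $z^{[i]}$ is mixed-integer and satisfies $P^{[i]}$. Each edge $(j,i)$ used afterwards gives $z^{[i]}\ge z^{[j]}$, so all these points coincide. The common point is feasible, so it is at least $z^\star$. It is at most $z^\star$ because $z^\star$ satisfies every basis. ∎

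## IV. Message Length in Distributed MILP

### A. Instance description

Let $n\ge1$ and $K=4n$. The variables are $z=(\tau,x,w,v,u)\in\mathbb Z^5$, in this order. We minimize $\tau$ over the box $[0,K+2]^5$ subject to

$$
\begin{aligned}
C_x:&\quad 300x\ \ge\ 40u-10\tau+w+v-3,\\
C_w:&\quad 300w\ \ge\ 40u-10\tau+x+19,\\
C_v:&\quad 150v\ \ge\ 20u-5\tau+x+9,\\
C_u:&\quad 80u\ \ge\ 20\tau+4w+4v-7,\\
C_\tau:&\quad 8K(x+w+v)\ \le\ 22K+1+2\tau .
\end{aligned}\tag{4}
$$

An integer translation turns the box into $H_M$ with $M=2n+1$. The algorithms commute with such translations, so we keep the coordinates of (4).

At a feasible integer point, $C_u$ gives $4u\ge\tau$, and then $C_w$ and $C_v$ give $w,v\ge1$. Now $C_u$ gives $4u\ge\tau+1$, so $C_x$ gives $x\ge1$ and $C_\tau$ gives $\tau\ge K$. The point

$$z^\star=(K,1,1,1,n+1)$$

is feasible, so it is the least feasible point.

The idea of the construction is as follows. The cost $\tau$ is a clock that runs through $0,1,\dots,K$. At each tick, cuts round the three *registers* $x,w,v$ up to $1$, and only then does $C_\tau$ advance the clock. Each of these cuts stores a number in its slope with respect to $\tau$. The number in $x$ passes to $w$ and $v$ through two different fractional linear maps, and the two results are then recombined in $x$. The variable $u$ delays this last step until both inputs are ready.

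To describe the stored numbers, set $\omega_0=19/10$, $\nu_0=9/5$ and

$$r_m=\frac{390}{10+1/\omega_m+1/\nu_m}-20,\qquad \omega_{m+1}=2\,\frac{r_m-1}{r_m+1},\qquad \nu_{m+1}=2\,\frac{r_m-2}{r_m+2}. \tag{5}$$

**Lemma IV.1 (Growth).** *For all $m$ we have $r_m\in[14,16]$ and $\omega_m,\nu_m\in[3/2,2)$. For $m\ge1$, the reduced denominator $q_m$ of $r_m$ exceeds $2^{9\cdot2^m}$.*

*Proof.* We have $r_0=5758/379$ in lowest terms, and $r_{m+1}=\Phi(r_m)$ with

$$\Phi(r)=\frac{390}{11+\frac1{r-1}+\frac2{r-2}}-20.$$

On $(2,\infty)$ the map $\Phi$ is increasing and smaller than $390/11-20<16$. Also $\Phi(14)>14$. The stated ranges follow.

Write $r_m=p/q$ in lowest terms, and put

$$F=(p-q)(p-2q),\qquad E=11F+q(3p-4q).$$

Then $r_{m+1}+20=390F/E$. The number $q$ is coprime to $F$, and

$$3p-4q=3(p-q)-q=3(p-2q)+2q.$$

Hence $\gcd(E,F)$ divides $2$, and

$$q_{m+1}\ge\frac E{780}\ge\frac{11\cdot13\cdot12}{780}\,q^2>2q_m^2.$$

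Thus $2q_m\ge758^{2^m}$, which exceeds $2\cdot512^{2^m}$ for $m\ge1$. ∎

We now list the cuts that will be generated. Call the integers $a\in\{0,\dots,K\}$ *levels*. For each register we divide the levels into *blocks* and define a *life* at each level:

- For $x$, the blocks are $\{4m,\dots,4m+3\}$, and $\ell^x_a=4m+2+r_m/10-a$.
- For $w$ and $v$, the blocks are $\{4m-2,\dots,4m+1\}$, and $\ell^w_a=4m+\omega_m-a$, $\ \ell^v_a=4m+\nu_m-a$.

By Lemma IV.1, the life lies in $[7/5,4)$ at the first three positions of a block and in $(0,1)$ at the fourth. If the slack of $\tau\ge a$ is treated as integer, a life $\ell_a<1$ is replaced by $1$. A *renewal level* of a register is the first level of one of its blocks. Level $0$ is a renewal level of all three registers.

The *canonical cuts* are

$$
\begin{aligned}
T_a:&\quad \tau\ge a &&(1\le a\le K),\\
Y_a:&\quad y\ge1-(\tau-a)/\ell^y_a &&(0\le a\le K,\ \ y\in\{x,w,v\}),\\
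U_m:&\quad u\ge m+1 &&(0\le m\le n).
\end{aligned}
$$

Here $Y_a$ stands for $X_a$, $W_a$ or $V_a$. The cuts $T_a$ and $Y_a$ have level $a$, and $U_m$ has level $4m$. There are $17n+4$ canonical cuts, and $z^\star$ satisfies all of them. We write $T_0$ and $U_{-1}$ for the box constraints $\tau\ge0$ and $u\ge0$.

For $y\in\{x,w,v,u\}$, the constraints of *type* $y$ are $y\ge0$, $C_y$ and the canonical cuts on $y$. Each of them imposes a lower bound on $y$.

### B. Instance analysis

The analysis has three steps. We define an invariant, show that it survives passing to a basis, and show that it survives adding a cut.

**Definition IV.2 (Regular sets).** Let $a$ be a level and $m=\lfloor a/4\rfloor$. Let $S$ consist of constraints of the instance and canonical cuts of level at most $a$, with at least one constraint of each type. Call $S$ *ripe* if $a<K$ and $C_\tau,X_a,W_a,V_a\in S$. Call $S$ *regular at level $a$* if the following hold.

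- (R1) $T_a\in S$, or $S$ is ripe.
- (R2) For each register of which $a$ is not a renewal level, $S$ contains $Y_{a-1}$ or $Y_a$.
- (R3) If $a\ne4m$, then $U_m\in S$. If $a=4m$, then $S$ contains $U_{m-1}$, or $U_m$, or all of $C_u,W_a,V_a$.
- (R4) If $a=4m$, then $X_a\in S$ implies $U_m\in S$, and $U_m\in S$ implies $W_a,V_a\in S$.

Each $P^{[i]}$ is regular at level $0$. Adding constraints of the instance preserves regularity. A union of regular sets is regular at the largest of their levels: (R1)–(R3) survive enlargement, and the premises of (R4) can only come from a set of that level.

**Lemma IV.3 (Bases).** *Let $S$ be regular at level $a$, and let $B$ be a basis of $S$.*

*(i) If $S$ is ripe, then $B=\{C_\tau,X_a,W_a,V_a,U_m\}$, and the solution has $a<\tau<a+1/3$.*

*(ii) Otherwise the solution has $\tau=a$, and $B$ consists of $T_a$ and one active constraint of each type. The values and active constraints are as follows, where $y$ is any register.*

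| Case | Value | Only active constraint of that type |
|---|---|---|
| $Y_a\in S$ | $y=1$ | $Y_a$ |
| $Y_a\notin S$, $a$ not a renewal level | $0<y<3/4$ | $Y_{a-1}$ |
| $Y_a\notin S$, $a$ a renewal level | $y\le1/5$ | $C_y$, provided $y>0$ |
| $U_m\in S$ | $u=m+1$ | $U_m$ |
| $U_m\notin S$ and $C_u,W_a,V_a\in S$ | $u=m+1/80$ | $C_u$ |
| $U_m\notin S$, otherwise | $u=m$ | $U_{m-1}$ |

*(iii) $B$ is regular at level $a$ and contains each of $X_a,W_a,V_a,U_m$ that lies in $S$.*

*Proof.* Suppose that $\tau=a$, $x,w,v\le1$ and $u\le m+1$. Then three estimates hold.

- Since $40u-10\tau\le40$, the bounds imposed by $C_x,C_w,C_v$ are at most $1/5$.
- The bound imposed by $C_u$ is at most $a/4+1/80\le m+61/80$. It is smaller than $a/4$ if $w+v<7/4$.
- A cut $Y_b$ with $b<a$ imposes a bound smaller than $3/4$. The bound is at most $0$ if $b$ lies in an earlier block than $a$. If $b$ lies in the block of $a$, the bound is $(\delta-a)/(\delta-b)$, where $\delta=b+\ell^y_b>a$ does not depend on $b$. It is then largest only for $b=a-1$, where it is at least $2/7>1/5$.

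(i) By (R3) and (R4), $U_m\in S$. Put

$$\Lambda=\frac1{\ell^x_a}+\frac1{\ell^w_a}+\frac1{\ell^v_a}+\frac1{4K}>\frac34,\qquad \varepsilon=\frac14-\frac{2a+1}{8K}\in\Big(0,\frac14\Big).$$

Combining $X_a,W_a,V_a$ with $C_\tau$ gives $\Lambda(\tau-a)\ge\varepsilon$. So the solution of the five listed constraints is the point where all five are tight. It has $\tau-a=\varepsilon/\Lambda\in(0,1/3)$, and each register lies in $(3/4,1)$.

Moving $\tau$ from $a$ to this value does not raise the bounds on the registers, and it raises the bound of $C_u$ by less than $1/12$. By the estimates, all other constraints of $S$ hold strictly at this point. This proves (i).

(ii) Fix $\tau=a$. Each typed bound is affine in $(x,w,v,u)$, with nonnegative coefficients whose sum is less than $1$. Taking the largest bound of each type therefore defines a monotone contraction in the maximum norm. Its fixed point is the componentwise least point satisfying the typed constraints.

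The point $(1,1,1,m+1)$ satisfies these constraints, so the fixed point lies below it and the estimates apply. Together with (R2) and (R3), they give the table.

At the fixed point the upper box constraints hold strictly. So does $C_\tau$ if it lies in $S$, because then $a=K$ or $x+w+v<11/4$. Since $T_a\in S$, this point is the solution of $S$.

A basis consists of five active constraints. It contains $T_a$, since the typed constraints alone can be satisfied for every $\tau$. It contains a constraint of each type, since otherwise that variable could be decreased. This proves (ii).

(iii) This is read off from (i) and the table. ∎

**Lemma IV.4 (Cuts).** *Let $S$ be regular at level $a$ and contain the box. Let $B$ be a basis of $S$ whose solution is not integer. Then its MIG cut $h$ is one of $X_a,W_a,V_a,U_m,T_{a+1}$, and $B\cup\{h\}$ is regular.*

*Proof.* A register cut with life $P/Q$ in lowest terms has coefficient $P$ on the register and $Q$ on $\tau$.

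*Case 1: $S$ is ripe.* Write $\ell^y_a=P_y/Q_y$ in lowest terms. Let $s_y$ and $s_C$ be the slacks of $Y_a$ and $C_\tau$. The row of $\tau$ is

$$\tau=a+f+\frac1\Lambda\Big(\frac{s_C}{8K}+\sum_{y\in\{x,w,v\}}\frac{s_y}{P_y}\Big),\qquad f<\frac13.$$

All lives are less than $4$, so $P_y\Lambda>Q_y+P_y/2\ge3/2$. Also $8K\Lambda>3/2$. Hence every $\bar a_j$ lies in $[f-1,0]$, every $g_j$ is zero, and $h=T_{a+1}$. The set $B\cup\{h\}$ is regular at level $a+1$, with (R4) vacuous.

In the remaining cases $T_a\in B$, with slack $s_0=\tau-a$. The row of the first fractional variable will have the form

$$y=y^{LP}-\rho s_0+\sum_{j\ne0}\rho_js_j,\qquad 0\le\rho_j\le1-f. \tag{6}$$

Then $g_j=0$ for $j\neq0$ under both (2) and (3). If $y$ is a register and $0<\rho<1$, the cut is therefore $y\ge1-(\tau-a)/\ell$. Here $\ell=f/\rho$, or $\ell=\max\{f/\rho,1\}$ if $s_0$ is treated as integer.

*Case 2: the first fractional variable is a register $y$, and $a$ is not one of its renewal levels.* Then $Y_{a-1}\in B$. Write $\ell^y_{a-1}=P/Q$ in lowest terms, and let $s$ be the slack of $Y_{a-1}$. The row is

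$$y=\Big(1-\frac QP\Big)-\frac QP\,s_0+\frac sP.$$

This has the form (6), because $1/P\le Q/P=1-f$. Since $f/\rho=\ell^y_{a-1}-1$, we get $h=Y_a$.

*Case 3: it is a register $y$, and $a$ is one of its renewal levels.* Since $S$ contains the box, $y>0$. Hence $C_y\in B$ and $f\le1/5$. In the rows below, the dots stand for multiples of the other slacks with coefficients in $[0,40]$. As $40/300<1-f$, these rows have the form (6).

(a) Let $y\in\{w,v\}$ and $a=0$. Since $Y_0\notin S$, (R4) gives $U_0,X_0\notin S$. Thus $u=0$, and the bound imposed by $C_x$ is negative. So $B$ contains $u\ge0$ and $x\ge0$. The row is

$$300w=19-10s_0+\cdots\qquad\text{or}\qquad 300v=18-10s_0+\cdots,$$

and $f/\rho$ equals $\omega_0$ or $\nu_0$.

(b) Let $y\in\{w,v\}$ and $a=4m+2$. The variable $x$ precedes $y$, so its value is integer. Since $a$ is not a renewal level of $x$, the table gives $X_a\in B$, with life $r_m/10$. Also $U_m\in B$. The row is

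$$300w=40-10\Big(1+\frac1{r_m}\Big)s_0+\cdots\qquad\text{or}\qquad 300v=40-10\Big(1+\frac2{r_m}\Big)s_0+\cdots,$$

and $f/\rho$ equals $2+\omega_{m+1}$ or $2+\nu_{m+1}$.

(c) Let $y=x$ and $a=4m$. If $U_m\notin S$, then $u\le m+1/80$, and the active constraint $C_x$ gives $300x\le\frac12+2-3<0$. This is impossible. So by (R4) and Lemma IV.3(iii), $U_m,W_a,V_a\in B$. The row is

$$300x=39-\Big(10+\frac1{\omega_m}+\frac1{\nu_m}\Big)s_0+\cdots,$$

and $f/\rho=2+r_m/10$ by (5).

In all three subcases $h=Y_a$.

*Case 4: it is $u$.* By the table, $a=4m$ and $C_u,W_a,V_a\in B$. The row is

$$u=m+\frac1{80}+\Big(\frac14-\frac1{20\omega_m}-\frac1{20\nu_m}\Big)s_0+\cdots.$$

Every slack, including $s_0$, has a coefficient in $[0,1/4]\subset[0,1-f]$. So every $g_j$ is zero and $h=U_m$.

In Cases 2–4, the set $B\cup\{h\}$ inherits (R1)–(R3) from $B$. It satisfies (R4) because, at a level $4m$, the cut $X_a$ arises only in Case 3(c) and the cut $U_m$ only in Case 4. ∎

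We can now state the main result.

**Theorem IV.5 (Doubly exponential messages).** *Distribute the constraints of (4) in any way among any number of agents, over any jointly strongly connected digraph. Run DiMILP or INT-DiCUT-MILP, with any choice among degenerate bases and with or without strengthening. Then:*

1. *At most $17n+4$ distinct cuts are generated in the whole network.*
2. *From some round on, every agent holds and sends the basis $\{T_K,X_K,W_K,V_K,U_n\}$. The length of $X_K$ exceeds $9\cdot2^n$ bits.*
3. *On a static digraph, DiMILP reaches this state within $(17n+5)(d_{\mathcal G}+1)$ rounds.*

*Gomory's centralized algorithm ends with the same basis after at most $17n+4$ iterations.*

*Proof.* The cost-based cut at the solution of a regular basis is either $T_a$, which the basis already contains, or the cut $T_{a+1}$ of Case 1. All three algorithms generate MIG cuts only from bases of sets that contain the box. By Lemmas IV.3 and IV.4 and closure under unions, every set they form is regular, and every new cut is canonical. This proves item 1. It also gives the centralized iteration bound, since each iteration adds a new cut.

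By Lemma III.1, all solutions are eventually $z^\star$. By Lemma IV.3, the only regular basis with solution $z^\star$ is the one in item 2. The cut $X_K$ reads $Px+Q(\tau-K)\ge P$, where $P/Q=2+r_n/10$ in lowest terms. Hence $q_n$ divides $Q$, and Lemma IV.1 gives item 2.

For item 3, divide the rounds into periods of length $d_{\mathcal G}+1$. In one of the first $17n+5$ periods, no canonical cut is generated for the first time. Let $a$ be the highest level of an agent at the start of that period. Let $A$ be the set of those cuts among $X_a,W_a,V_a,U_m$ that have already been generated.

By Lemma IV.3(iii) and (R3), each member of $A$ is held by an agent of level $a$. After $d_{\mathcal G}$ rounds, every agent has level $a$ and holds all of $A$. By Lemma IV.4, any MIG cut generated in the next round would be new. So all LP solutions in that round are integer. By the table, an integer solution is determined by $A$. The agents therefore share a feasible point, which must be $z^\star$. ∎

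The instance has $O(\log n)$ bits, so the message length is doubly exponential in the input length. For $n=40$, all numbers in (4) are below $4000$ and at most $684$ distinct cuts occur, yet each final message exceeds one terabyte. Rescaling the cuts does not help, since the bound concerns the ratio of two coefficients.

### C. A matching upper bound

**Theorem IV.6.** *Let Assumption II.1 hold. Let the integer $H$ bound $dM\|c\|_\infty$ and the absolute values of all data of (1). After $t$ rounds of DiMILP, every constraint has length at most*

$$(d+2)^{\min\{t,\ N(4H+1)^{d_Z+1}\}}\,\log_2(2dH).$$

*Proof.* Cost-based cuts have entries of absolute value at most $H$. Consider a basis whose entries are bounded by $G$. Let $\Delta$ be the absolute value of its determinant, and put $\Gamma=d!\,G^d$.

By Cramer's rule, $\Delta$, $\Delta f$, $\Delta\bar a_j$ and $\Delta z_k^{LP}$ are integers bounded by $\Gamma$. Hence $\Delta fg_j$ and $\Delta f\lceil z_k^{LP}\rceil$ are integers bounded by $2\Gamma$. Multiplying the cut by $\Delta f$ gives integer entries bounded by $G'=2\Gamma(dG+1)$, and $2dG'\le(2dG)^{d+2}$. So each generation of cuts multiplies $\log_2(2dG)$ by at most $d+2$.

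There are at most $t$ generations. It remains to show that an agent generates at most $(4H+1)^{d_Z+1}$ MIG cuts, which follows from Gomory's argument [3]. Label each cut by the vector $(c^\top z^{LP},z^{LP}_1,\dots,z^{LP}_{d_Z})$, after replacing its first fractional entry by the midpoint of its unit interval and all later entries by zero. We show that no label occurs twice at one agent.

If the fractional entry is the cost, the next cost-based cut excludes the label. Suppose it is $z_k$, and let $z'$ be the solution after step 3. If $z'$ differs from $z^{LP}$ in an earlier entry, monotonicity excludes the label.

Otherwise, since the edges of the basis cone are lexicographically positive, $s_j(z')>0$ only for edges that leave the earlier entries unchanged. These edges have $\bar a_j\le0$, hence $g_j\le0$. The cut then gives $z'_k\ge\lceil z^{LP}_k\rceil$, which again excludes the label. ∎

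## V. Distributed MILP with Short Messages

The growth can be removed by combining two known devices. One is safe rounding [7], [8]. The other is a lexicographic inequality of the kind used by Neto [12] and by Conforti, De Santis, Di Summa and Rinaldi [13]. The rounded cut nearly preserves the strength of the MIG cut, and the lexicographic one guarantees progress.

Fix a precision $p\ge1$. Write $h_{\rm MIG}$ as $\alpha^\top z\ge\beta$ with $\|\alpha\|_\infty=1$. Put $\zeta_0(z)=c^\top z$ and $\zeta_j(z)=z_j$ for $1\le j\le d_Z$, and let $k$ be the first index for which $\zeta_k(z^{LP})$ is fractional. In step 3 of DiMILP, replace $h_{\rm MIG}$ by the two constraints

$$
\begin{aligned}
\tilde h:&\quad \lfloor2^p\alpha\rfloor^\top z\ \ge\ \lfloor2^p\beta\rfloor-dM,\\
h_{\rm lex}:&\quad \sum_{j=0}^k(2M+1)^{k-j}\big(\zeta_j(z)-\lceil\zeta_j(z^{LP})\rceil\big)\ \ge\ 0 .
\end{aligned}
$$

**Theorem V.1.** *Under Assumption II.1, the modified algorithm reaches $z^\star$ at every agent in finitely many rounds. Each message consists of $d$ constraints of length $O(p+d\log(2dH))$. A point of $H_M$ that satisfies $\tilde h$ violates $\alpha^\top z\ge\beta$ by at most $(2dM+1)2^{-p}$.*

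*Proof.* On $H_M$ we have $|\lfloor2^p\alpha\rfloor^\top z-2^p\alpha^\top z|\le dM$. This proves the last claim and shows that $h_{\rm MIG}$ implies $\tilde h$ on $H_M$.

Assume inductively that $z^\star$ satisfies all constraints generated so far. Then it satisfies $h_{\rm MIG}$, and hence $\tilde h$. Also $z^\star\ge z^{LP}$, and $\zeta(z^\star)$ is integer. So the first nonzero difference in $h_{\rm lex}$, evaluated at $z^\star$, is at least $1$ if there is one. The later differences are at least $-2M$. Hence $z^\star$ satisfies $h_{\rm lex}$, whereas $z^{LP}$ violates it. It also satisfies the cost-based cuts, since its cost is integer.

The MIG cut separates two points of $H_M$, so $|\beta|\le dM$. The length bound follows. In particular only finitely many constraints can occur, and Lemma III.1 applies. ∎

## VI. Conclusion

A message of $d$ Gomory cuts can contain doubly exponentially many bits, even for $d=5$ and on every admissible network. The same example shows that Gomory's mixed-integer algorithm needs doubly exponential space in exact rational arithmetic. Rounding each cut and adding a lexicographic inequality restores polynomial length and keeps finite convergence. Our lower bound concerns the rule that cuts on the first fractional variable, which is the rule behind the convergence proofs. We do not know whether fewer than five variables suffice.

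## Appendix: Form of the MIG Cut

Gomory's cut is usually written as $\sum_j\gamma_js_j\ge1$. For a continuous slack,

$$\gamma_j=\max\{\bar a_j/f,\ -\bar a_j/(1-f)\},$$

which gives equation (4) of [1]. For an integer slack,

$$\gamma_j=\min\{\{\bar a_j\}/f,\ (1-\{\bar a_j\})/(1-f)\}.$$

Multiply the cut by $1-f$ and add the identity $z_k+\sum_j\bar a_js_j=z_k^{LP}$. The right-hand side becomes $\lceil z^{LP}_k\rceil$, and the coefficient of $s_j$ becomes $\bar a_j+(1-f)\gamma_j$. This equals the coefficient in (2) in the first case and the one in (3) in the second.
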